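# LIMITS OF EXACT PRIVACY CALIBRATION WHEN THE FEATURE MAP IS PUBLISHED FIRST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging the privacy divergence over a random Fourier map asymptotically halves the Gaussian variance needed to release a kernel mean, provided the records do not depend on the map. We ask how far this saving extends to records chosen after the map is seen. We consider $r$ independent frequencies for a Gaussian scale-mixture kernel with a mild moment condition, and inputs in a $p$-dimensional ball of growing diameter $L$. Against unrestricted choices, the limiting variance is an explicit function of $p\log L/r$. The whole saving survives exactly when $r\gg p\log L$, and none survives when $r\ll p\log L$. Against efficient choices, far fewer features suffice. Assuming that learning with errors is hard with subexponential modulus, the unmodified mechanism keeps the whole saving when $p\log p\ll r\le\mathrm{poly}(p)$ and $L\le\exp(p^{0.49})$. For superpolynomial diameters, this feature count is optimal up to the factor $\log p$. On all of $\mathbb R^p$, a polynomial-time attack asymptotically removes the saving.

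## 1 INTRODUCTION

A private kernel mean can be released as a random Fourier map together with a noisy average of the features. Anonymous (2026) computes the exact privacy profile of this release. With many independent frequencies on a large domain, the required variance is about half of what the uniform sensitivity bound prescribes. The analysis fixes two neighboring datasets and then draws the map.

This order of events is a real restriction. A map must be distributed before several parties can compute their features, and a reused map is known before later records arrive. The records may then depend on it. We show that the extent to which the calibration survives depends on the computation available for choosing them.

The table summarizes the results for a ball of superpolynomial diameter $L$, with $p\le r\le\mathrm{poly}(p)$. Only the marked entry uses a hardness assumption, learning with errors (LWE).

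| How the records are chosen | Variance ratio tends to $1/2$ | Ratio stays bounded above $1/2$ |
|---|---|---|
| Before the map (Anonymous, 2026) | $r\to\infty$ | never |
| After the map, arbitrarily | $r\gg p\log L$ | $r=O(p\log L)$ |
| After the map, efficiently, $\log L\le p^{0.49}$ | $r\gg p\log p$ (LWE) | $r=O(p)$ |
| After the map, efficiently, $L=\infty$ | never | always (limit $1$) |

For example, take $r=p^{1.2}$ and $L=2^{p^{0.4}}$. With high probability, the map has a pair of inputs that requires essentially the full uniform-sensitivity variance. Under LWE, no efficient algorithm finds a pair that requires noticeably more than half.

The positive result follows from a statement about random features alone. In the range of the third row, no efficient algorithm that sees the frequencies can find two inputs whose kernel value is misestimated by more than $O(\sqrt{p\log r/r})$. The proof replaces the frequencies by computationally indistinguishable ones that lie near a hidden lattice. For those frequencies, pairs with large feature distance do not exist.

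**Relation to prior work.** Chatalic et al. (2021) show that the uniform sensitivity bound is sharp on $\mathbb R^p$ for a fixed map whose frequencies have no integer relations. Uniform approximation bounds (Rahimi & Recht, 2007; Sriperumbudur & Szabó, 2015) cover map-dependent inputs, but need $r$ of order at least $p\log L$. We find the exact limit at that scale and go polynomially below it for efficient choices. Jain et al. (2023) study privacy for adaptively chosen inputs under continual release.

Robustness to efficient adversaries who know a sketching map was formalized by Boyle et al. (2019), and studied for Gaussian linear maps on integer grids by Bogdanov et al. (2025). Goldwasser et al. (2022) use continuous LWE (Bruna et al., 2021) to plant backdoors in Fourier features, and Bogdanov et al. (2026) give backdoors for deep networks. We use hidden structure to prove a guarantee for honestly sampled features. Our replacement combines the lossy LWE matrices of Goldwasser et al. (2010), which build on Peikert & Waters (2008), with the idea of treating LWE samples as fractional parts of Gaussians (Gupte et al., 2022).

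## 2 RELEASING A MEAN AFTER THE MAP IS PUBLIC

### 2.1 Features and release

Fix a distribution $\nu$ on $(0,\infty)$. The rows of $\Omega\in\mathbb R^{r\times p}$ are $\omega_j=\sqrt{S_j}\,G_j$, where all $S_j\sim\nu$ and $G_j\sim N(0,I_p)$ are independent. We assume throughout that

$$\mathbb E\,[S^{\lambda}+S^{-\lambda}]<\infty\quad\text{for some }\lambda\in(0,1/2].\tag{1}$$

The RBF, rational-quadratic, Matérn and Euclidean Laplacian kernels satisfy (1).

The feature map is $\phi_\Omega(x)=r^{-1/2}(\cos\omega_j^\top x,\ \sin\omega_j^\top x)_{j\le r}$. For $z=x-x'$, write

$$k_\Omega(z)=\phi_\Omega(x)^\top\phi_\Omega(x')=\frac1r\sum_{j=1}^r\cos\omega_j^\top z,\qquad k(z)=\mathbb E\,k_\Omega(z)=\mathbb E\,e^{-S\|z\|^2/2}.$$

The kernel $k$ is positive and decreases to zero with $\|z\|$. For $D\in\mathcal X^n$, the mechanism outputs $\Omega$ and

$$\widetilde\mu_D=\frac1n\sum_{i=1}^n\phi_\Omega(x_i)+\sigma Z,\qquad Z\sim N(0,I_{2r}).$$

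### 2.2 Selectors and their privacy profiles

A *selector* $\mathcal A$ is a measurable rule that maps $\Omega$ to datasets $D,D'$ differing in one record. Let $z=z(\Omega)$ be the difference between the two versions of that record.

The selector is *efficient* if polynomial-size Boolean circuits compute these two versions. The circuits read each entry of $\Omega$ clipped to $[-2^b,2^b]$ and rounded down to a multiple of $2^{-b}$, where $b$ is any polynomial. The other $n-1$ records may depend on $\Omega$ arbitrarily.

Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. For two Gaussians with identity covariance and means at distance $t$, the divergence $\sup_F\{P(F)-e^\varepsilon P'(F)\}$ equals

$$g_\varepsilon(t)=\Phi(t/2-\varepsilon/t)-e^\varepsilon\Phi(-t/2-\varepsilon/t),$$

where $\Phi$ is the standard normal CDF (Balle & Wang, 2018). This function rises from $0$ to $1$ with positive derivative. Put $\tau=g_\varepsilon^{-1}(\delta)$. Uniform-sensitivity calibration uses $\sigma_G=2/(n\tau)$.

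The outputs $(\Omega,\widetilde\mu_D)$ and $(\Omega,\widetilde\mu_{D'})$ share their first marginal. Given $\Omega$, their means have squared distance $2(1-k_\Omega(z))/n^2$. At $\sigma^2=v\sigma_G^2$, their divergence in either order is therefore

$$\delta_{\mathcal A}(v)=\mathbb E\,g_\varepsilon\!\left(\tau\sqrt{\frac{1-k_\Omega(z(\Omega))}{2v}}\right).\tag{2}$$

The *required variance ratio* is $V(\mathcal A)=\inf\{v>0:\delta_{\mathcal A}(v)\le\delta\}$, which is at most one. Let $V^*$ be its supremum over all selectors.

Equation (2) allows arbitrary tests of the output. Efficiency restricts only how the records were chosen, so later computation cannot weaken the guarantee.

**Lemma 1 (From kernel values to noise).** *Let $\beta\ge0$ and $\eta\to0$. If $\Pr(-k_\Omega(z)>\beta)\le\eta$, then $V(\mathcal A)\le\frac{1+\beta}2(1+O(\eta))$. If $\Pr(-k_\Omega(z)\ge\beta)\ge1-\eta$, then $V(\mathcal A)\ge\frac{1+\beta}2(1-O(\eta))$. The second claim also holds for $\beta\in(-1,0)$.*

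*Proof.* Put $G=g_\varepsilon(\tau\sqrt{(1+\beta)/(2v)})$. In the first case, (2) is at most $G+\eta$. In the second, it is at least $(1-\eta)G$. Solve for $v$, using that $g_\varepsilon^{-1}$ is differentiable at $\delta$. □

### 2.3 The hardness assumption

Let $\chi_d$ be $N(0,d)$ rounded to the nearest integer, and fix $\theta\in(0,1)$.

**Assumption LWE($\theta$).** *Let $q=2^{\lceil d^\theta\rceil}$ and $r\le\mathrm{poly}(d)$. Draw $A\in\mathbb Z_q^{r\times d}$ and $s\in\mathbb Z_q^d$ uniformly, and draw $e\sim\chi_d^{\,r}$. Polynomial-size circuits distinguish $(A,As+e\bmod q)$ from a uniform pair with advantage only $d^{-\omega(1)}$.*

This is the standard LWE assumption with subexponential modulus-to-noise ratio. It is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017), and is believed for every $\theta<1$.

## 3 CALIBRATION FOR MAP-DEPENDENT RECORDS

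### 3.1 The exact limit for unrestricted selectors

Define

$$\Lambda(t)=\log\frac1{2\pi}\int_{-\pi}^{\pi}e^{t\cos u}\,du,\qquad I(\beta)=\sup_t\{t\beta-\Lambda(t)\}.$$

The rate function $I$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$. Set $I^{-1}(\infty)=1$.

**Theorem 2 (Unrestricted selectors).** *Let $\mathcal X\subset\mathbb R^p$ be a ball of diameter $L$. Suppose $r,L\to\infty$ and $p\log L/r\to\alpha\in[0,\infty]$, with $p$ fixed or growing. Then $\min_{\|z\|\le L}k_\Omega(z)\to-I^{-1}(\alpha)$ in probability, and*

$$V^*\longrightarrow\frac{1+I^{-1}(\alpha)}2.\tag{3}$$

There are roughly $L^p$ essentially different displacements, and each reaches $k_\Omega(z)\le-\beta$ with probability about $e^{-rI(\beta)}$. Appendix A shows that balancing these two quantities gives the true minimum.

### 3.2 Efficient selectors

The next theorem removes the product $p\log L$ when the displacement must be found efficiently.

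**Theorem 3 (Kernel approximation on efficiently chosen inputs).** *Assume LWE($\theta$). For each $K\ge1$ there is $C=C(K,\nu,\theta)$ with the following property. Let $p\le r\le\mathrm{poly}(p)$ and $2\le L\le2^{\mathrm{poly}(p)}$. Every efficient selector with $\|z\|\le L$ satisfies, for all large $p$,*

$$\Pr\left(|k_\Omega(z)-k(z)|>C\sqrt{\frac{p\log r+(\log L)^{1+1/\theta}}{r}}\right)\le r^{-K}.\tag{4}$$

A long displacement interacts with the low-order digits of the frequencies. These digits are almost uniform, so we may replace them by a pseudorandom matrix that is close to a matrix of low rank modulo $q$. The long part of any displacement then acts through a residue in $\mathbb Z_q^d$. A union bound over $q^d$ residues takes the place of one over $L^p$ displacements. The replacement occurs only in the proof, which is in Appendix B.

**Corollary 4 (Half the variance suffices).** *Assume LWE($\theta$), $p\le r\le\mathrm{poly}(p)$, and $\log L\le p^{\theta/(1+\theta)}$. On any domain of diameter at most $L$, every efficient selector satisfies, for all large $p$,*

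$$V(\mathcal A)\le\frac12+C'\sqrt{\frac{p\log r}{r}},\tag{5}$$

*where $C'$ depends only on $\nu,\theta,\varepsilon,\delta$. If the domain is a ball of diameter $L$ and $p\log p\ll r\ll p\log L$, then every efficient selector has $V(\mathcal A)\le1/2+o(1)$, whereas $V^*\to1$.*

*Proof.* Here $(\log L)^{1+1/\theta}\le p$. Since $k\ge0$, Theorem 3 with $K=1$ and Lemma 1 give (5). Theorem 2 with $\alpha=\infty$ gives the last claim. □

The exponent $\theta/(1+\theta)$ approaches $1/2$ as $\theta\to1$. Some hardness assumption is necessary for this separation. If NP had polynomial-size circuits, an efficient selector could approximately minimize $k_\Omega$ over a fine grid.

### 3.3 Polynomial-time attacks

The feature count in Corollary 4 cannot be reduced to $O(p)$, and some bound on the diameter is needed. Both facts are unconditional.

**Theorem 5 (Efficient lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be a ball of diameter $L$, with $r\to\infty$ and $\log L/\log(rp)\to\infty$. Some selector running in time $\mathrm{poly}(r,p,\log L)$ has*

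$$V(\mathcal A)\ge\frac12+\frac12\min\left\{1,\ \frac{c\,(p+\sqrt{p\log L})}{r}\right\}-o(1).\tag{6}$$

*On $\mathcal X=\mathbb R^p$, some selector running in time $\mathrm{poly}(r,p)$ has $V(\mathcal A)\to1$ as $r\to\infty$.*

The selector steers as many phases as it can to $\pi$, by linear algebra or lattice reduction. A different attack shows that the rate $\sqrt{p\log r/r}$ is optimal up to $\sqrt{\log r}$.

**Proposition 6 (Attainable kernel error).** *Let $S\equiv1$, $p\to\infty$, $10p\le r\le\mathrm{poly}(p)$, and $L\ge2\log r$. On a ball of diameter $L$, some efficient selector achieves $k_\Omega(z)\le-c\sqrt{p/r}$ with probability tending to one, for an absolute constant $c>0$.*

Appendix C proves both statements.

## 4 KERNEL QUERIES AND PROTECTED LABELS

### 4.1 Error of a map-dependent query

In the setting of Corollary 4, suppose that the dataset and a query $x_\star\in\mathcal X$ are computed efficiently from $\Omega$. Apply Theorem 3 to each difference $x_i-x_\star$. Jensen's inequality and the independence of $Z$ give

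$$\mathbb E\Big(\phi_\Omega(x_\star)^\top\widetilde\mu_D-\frac1n\sum_ik(x_i-x_\star)\Big)^2\le\sigma^2+O\!\left(\frac{p\log r}r\right).$$

When $r\ll p\log L$ and $L\to\infty$, no map into the unit sphere of $\mathbb R^{2r}$ has small approximation error on all pairs. The ball contains $(\sqrt L/2)^p$ points at mutual distance at least $\sqrt L$. For fixed $\eta\in(0,1)$, the sphere is covered by $(3/\eta)^{2r}$ balls of radius $\eta$. Two of the points therefore have nearly identical features, although their kernel value tends to zero.

### 4.2 Means with protected labels

Anonymous (2026) also releases one block of features per class. Changing a label moves this statistic by exactly $\sqrt2/n$ for every map. This corresponds to the value $k_\Omega(z)=0$ in (2). Bound (5) thus also holds when the selector chooses labels.

## 5 DISCUSSION

On a large ball, publishing the map first makes $r\gg p\log L$ necessary for the full saving against unrestricted selectors. Under LWE, $r\gg p\log p$ suffices against efficient ones, up to diameters $\exp(p^{1/2-\gamma})$ for any fixed $\gamma>0$.

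The results are asymptotic. The separation concerns inputs and frequencies with many bits of precision, and we give no concrete parameters for floating-point implementations. A factor $\log p$ remains between the efficient upper and lower thresholds. For $\log L\gg\sqrt p$, we do not know whether (6) describes the efficient threshold. Our digit replacement destroys exact orthogonality, so Theorem 3 does not cover orthogonal random features.

## A THE LIMIT FOR UNRESTRICTED SELECTORS

Put $M=\max_{\|z\|\le L}(-k_\Omega(z))$. Every such $z$ is a difference of two points of $\mathcal X$, and a measurable maximizer maximizes (2). By Lemma 1, it suffices to prove $M\to I^{-1}(\alpha)$ in probability.

We use the following bound here and in Appendix C. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).

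### A.1 Upper bound

Reduce a centered Gaussian modulo $2\pi$ to $[-\pi,\pi]$. Its absolute value is stochastically smaller than that of a uniform angle (Anonymous, 2026, Lemma 1). Hence $\mathbb Ee^{-t\cos\omega^\top z}\le e^{\Lambda(t)}$ for $t\ge0$, and Chernoff's bound gives

$$\Pr(-k_\Omega(z)\ge\beta)\le e^{-rI(\beta)}\qquad\text{for every fixed }z\text{ and }\beta\in(0,1).\tag{7}$$

We may assume $\alpha<\infty$, so $p=o(r)$. Fix $\beta\in(I^{-1}(\alpha),1)$ and $\eta>0$, and choose $s_0$ with $\Pr(S>s_0)<\eta$. With probability tending to one, at most $2\eta r$ scales exceed $s_0$ and the matrix with rows $G_j$ has norm at most $2\sqrt r$. Cauchy–Schwarz then gives, for all $z,z'$,

$$|k_\Omega(z)-k_\Omega(z')|\le4\eta+2\sqrt{s_0}\,\|z-z'\|.$$

The ball $\|z\|\le L$ has an $(\eta/\sqrt{s_0})$-net of size at most $(1+2L\sqrt{s_0}/\eta)^p=e^{(\alpha+o(1))r}$. A union bound using (7) gives $M\le\beta+6\eta$ with probability tending to one.

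### A.2 Lower bound

We combine a second moment estimate with concentration, as in Frieze (1990). Assume $\alpha>0$. Fix $0<\beta<I^{-1}(\alpha)$ and $t>0$ with $I(\beta)=t\beta-\Lambda(t)$. Let $Y$ be the fraction of the shell $\{L/2\le\|z\|\le L\}$ on which $-k_\Omega(z)\ge\beta$.

**First moment.** The $a$th Fourier coefficient of the phase $\omega^\top z$ is $k(az)$. Along any sequence of points in the shells, the phase thus converges to uniform modulo $2\pi$. Consequently, $r^{-1}\log\mathbb Ee^{-urk_\Omega(z)}\to\Lambda(u)$ for every real $u$.

The limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) then gives $\Pr(-k_\Omega(z)>\beta)\ge e^{-r(I(\beta)+o(1))}$. The sequence of points was arbitrary, so

$$\mathbb EY\ge e^{-r(I(\beta)+o(1))}.$$

**Second moment.** Write $e^{-t\cos u}=\sum_ac_ae^{iau}$, where $c_0=e^{\Lambda(t)}$ and $\sum_a|c_a|<\infty$. Then

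$$\mathbb E\,e^{-t\cos\omega^\top z-t\cos\omega^\top z'}=\sum_{a,b\in\mathbb Z}c_ac_b\,k(az+bz').\tag{8}$$

Call $(z,z')$ *separated* if $\|az+bz'\|\ge R$ for all integers $(a,b)\ne(0,0)$ with $|a|,|b|\le J$. Given $\eta>0$, choose constants $J,R$ so that (8) is at most $e^{2\Lambda(t)+\eta}$ on separated pairs. For such a pair, both points satisfy $-k_\Omega\ge\beta$ with probability at most $e^{-r(2I(\beta)-\eta)}$.

Each violated constraint confines one point, given the other, to a ball of radius $R$. The shell has at least half the volume of the ball of radius $L$. The fraction of pairs that are not separated is therefore at most $2(2J+1)^2(R/L)^p$. Since $\alpha>I(\beta)$, this is eventually below $e^{-rI(\beta)}$. Applying (7) to those pairs gives

$$\mathbb EY^2\le2e^{-r(2I(\beta)-\eta)}.$$

**Concentration.** As $\eta$ is arbitrary, $\Pr(M\ge\beta)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-o(r)}$. Changing one frequency changes $M$ by at most $2/r$. McDiarmid's inequality gives $\Pr(|M-\mathbb EM|\ge u)\le2e^{-ru^2/2}$. Together these bounds force $\liminf\mathbb EM\ge\beta$, and then $M\ge\beta-o(1)$ in probability. This proves Theorem 2. □

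## B KERNEL APPROXIMATION AGAINST EFFICIENT SELECTORS

We first show how to overwrite a block of digits of each frequency. We then analyze the map whose digits form a lossy matrix, and transfer the conclusion to the original map.

Take $p$ large, and set

$$d=\left\lceil\max\{p^{1/(1+\theta)},(4\log_2L)^{1/\theta}\}\right\rceil,\qquad q=2^{\lceil d^\theta\rceil}.$$

Then $d,p,r$ are polynomially related, $q$ is superpolynomial in them, and

$$L\le q^{1/4},\qquad d\log q=O\big(p+(\log L)^{1+1/\theta}\big).\tag{9}$$

Let $Q$ be the least power of two with $Q^\lambda\ge r^{K+4}$, so that $\log Q=O(\log r)$. Call an event *rare* if its probability is $o(r^{-K})$. By (1) and Markov's inequality, some entry of $\Omega$ exceeds $Q$ in magnitude with probability $O(rpQ^{-2\lambda})$. This event is rare.

### B.1 Replacing a block of digits

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and let $\{\cdot\}$ denote the fractional part. For $u\in\mathbb Z_q$, define

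$$T_u(\xi)=\frac1Q\left(\lfloor Q\xi\rfloor+\frac{u+\{qQ\xi\}}q\right).$$

This operation overwrites $\log_2q$ consecutive binary digits of $\xi$ with $u$. It satisfies

$$|T_u(\xi)-\xi|\le1/Q,\qquad T_u(\xi+1/Q)=T_u(\xi)+1/Q.\tag{10}$$

Apply it entrywise to vectors and matrices. For $U\in\mathbb Z_q^{r\times p}$ independent of $\Omega$, write $\Omega^U=T_U(\Omega)$.

**Lemma 7 (Digit replacement).**

*(a) If $U$ is uniform, the total variation distance between the laws of $\Omega^U$ and $\Omega$ is $o(r^{-K})$.*

*(b) For every fixed $u\in\mathbb Z_q^p$ and $\|\zeta\|_\infty\le4Q$, we have $|\mathbb E\,e^{iT_u(\omega)^\top\zeta}-k(\zeta)|\le1/r$.*

*(c) If $\|z\|_\infty\ge\sqrt Q$, then $k(z)\le1/r$.*

*Proof.* Given $S=s$, the coordinates of a frequency are independent. Their density $f$ satisfies $\int|f'|\le s^{-1/2}$. We repeatedly use $\min\{1,x\}\le x^{2\lambda}$.

(a) For uniform $u$, the density of $T_u(\xi)$ at $x$ is an average of $q$ values of $f$. All are taken in the cell of $Q^{-1}\mathbb Z$ containing $x$. Its $L^1$ distance from $f$ is thus at most $Q^{-1}\int|f'|$. Summing over coordinates and rows bounds the total variation distance by

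$$r\,\mathbb E\min\{1,p/(Q\sqrt S)\}=O(rpQ^{-2\lambda}).$$

(c) We have $e^{-sQ/2}\le\min\{1,(sQ)^{-1/2}\}$, whose expectation over $s$ is $O(Q^{-\lambda})$.

(b) If $\|\zeta\|_\infty\le\sqrt Q$, the first part of (10) bounds the error by $p/\sqrt Q\le1/r$.

Otherwise, choose a coordinate with $|\zeta_l|>\sqrt Q$ and put $\varphi=\mathbb E[e^{i\zeta_lT_{u_l}(\xi)}\mid S=s]$. Shifting $\xi$ by $1/Q$ multiplies $\varphi$ by $e^{i\zeta_l/Q}$. The shift changes the density by at most $1/(Q\sqrt s)$ in $L^1$. Therefore

$$|e^{i\zeta_l/Q}-1|\,|\varphi|\le1/(Q\sqrt s).$$

Since $|e^{ix}-1|\ge|x|/3$ for $|x|\le4$, we get $|\varphi|\le3\min\{1,(sQ)^{-1/2}\}$. The other coordinates contribute factors of modulus at most one. After averaging over $s$, both terms in (b) are $O(Q^{-\lambda})$. □

### B.2 A map with lossy digits

Decompose each displacement as

$$z=2\pi Qy+\zeta,\qquad y\in\mathbb Z^p,\quad\|\zeta\|_\infty\le4Q.\tag{11}$$

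The slack between $\pi$ and $4$ lets a circuit compute such a $y$ by approximate rounding. If $y\neq0$, then $\|z\|_\infty\ge2Q$. If $\|z\|\le L$, then $\|y\|_\infty\le L$.

Draw $A\in\mathbb Z_q^{r\times d}$ and $B\in\mathbb Z_q^{d\times p}$ uniformly, and draw $E\sim\chi_d^{r\times p}$. Call $U=AB+E\bmod q$ *lossy*. A hybrid argument over the $p$ columns and LWE($\theta$) show that polynomial-size circuits distinguish lossy from uniform $U$ with advantage $p^{-\omega(1)}$. By the Gaussian tail bound, it is rare for any entry of $E$ to exceed $d$ in magnitude.

**Proposition 8 (Uniform bound for lossy digits).** *Let $U$ be lossy, and let $\Delta=C_1\sqrt{(p\log r+d\log q)/r}$ for a sufficiently large $C_1=C_1(K,\nu)$. Outside a rare event, every $\|z\|\le L$ and every decomposition (11) satisfy*

$$\left|k_{\Omega^U}(z)-\mathbf 1\{By\equiv0\bmod q\}\,k(\zeta)\right|\le\Delta.$$

*Proof.* Let $\omega_j'$ be row $j$ of $\Omega^U$. Modulo $\mathbb Z^p$, we have $Q\omega_j'\equiv(A_jB+E_j+v_j)/q$ for some $v_j\in[0,1)^p$. With $t=By\bmod q$, this gives

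$$\omega_j'\cdot z\equiv\omega_j'\cdot\zeta+\frac{2\pi}qA_j\cdot t+\frac{2\pi}q(E_j+v_j)\cdot y\pmod{2\pi}.$$

When the entries of $E$ are bounded by $d$, the last term is at most $2\pi(d+1)pL/q\le1/r$ in magnitude. Then $k_{\Omega^U}(z)$ is within $1/r$ of

$$F(t,\zeta)=\frac1r\sum_{j=1}^r\cos\left(\omega_j'\cdot\zeta+\frac{2\pi}qA_j\cdot t\right).$$

Condition only on $B$, and fix $t\in\mathbb Z_q^d$ and $\zeta\in[-4Q,4Q]^p$. The summands of $F$ are independent. Apply Lemma 7(b) conditionally on $(A_j,E_j)$, and then use $\mathbb Ee^{2\pi iA_j\cdot t/q}=\mathbf 1\{t=0\}$. Each summand has mean within $1/r$ of $\mathbf 1\{t=0\}k(\zeta)$. By Hoeffding's inequality, $F(t,\zeta)$ is within $\Delta/2$ of its mean except with probability $2e^{-r\Delta^2/8}$.

Cover $[-4Q,4Q]^p$ by a grid of spacing $1/(2pQr)$. There are $q^dr^{O(p)}$ pairs consisting of a residue $t$ and a grid point. For large $C_1$, a deviation at any of them is rare.

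It remains to move $\zeta$ to its nearest grid point. When the entries of $\Omega$ are bounded by $Q$, this changes $F$ by at most $1/r$. It changes $k(\zeta)=\mathbb E\cos\omega^\top\zeta$ by at most $1/r+2\Pr(\|\omega\|_\infty>Q)\le2/r$. The total error is at most $\Delta/2+5/r\le\Delta$. □

In particular, $k_{\Omega^U}\ge-\Delta$ on the entire ball. Large positive errors remain possible when $y\ne0$ and $By\equiv0$. We show next that a selector cannot find such a $y$.

### B.3 Proof of Theorem 3

Run the selector on $\Omega^U$, and decompose its output by (11). Consider two tests of $U$.

1. Accept if $y\ne0$ and every entry of $Uy$ is within $dpL$ of a multiple of $q$.
2. Compute $|k_{\Omega^U}(z)-k(z)|$ to accuracy $1/r$, and accept if the result exceeds $\Delta+2/r$.

For each fixed $\Omega$ with entries bounded by $Q$, both tests are circuits of a fixed polynomial size. The required digits of $\Omega$ are hard-wired. Since $k$ is monotone in $\|z\|^2$, a table of $O(r)$ thresholds evaluates it accurately enough. Apply indistinguishability to the worst such $\Omega$ for each $p$, and then average over $\Omega$. For each test, the acceptance probabilities under lossy and uniform $U$ differ by $o(r^{-K})$.

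**The first test.** Let $U$ be uniform, and fix $y\ne0$ with $\|y\|_\infty\le L$. The entries of $Uy$ are independent and uniform on the multiples of $\gcd(y_1,\dots,y_p,q)\le L$ in $\mathbb Z_q$. Each passes with probability at most $(2dpL+L)/q\le q^{-1/2}$. Because $r\ge p$, the probability that any such $y$ passes is at most

$$(3L)^pq^{-r/2}\le(3q^{-1/4})^p.$$

Acceptance is thus rare for uniform $U$, and hence for lossy $U$. In the lossy case, $By\equiv0$ implies $Uy\equiv Ey$. Outside a rare event, the entries of $Ey$ are bounded by $dpL$. It is therefore rare for the selector to output $y\ne0$ with $By\equiv0$.

**The second test.** Let $U$ be lossy, and exclude the rare events above. If $y=0$, then $\zeta=z$, and Proposition 8 bounds the kernel error by $\Delta$. If $y\ne0$, then $By\not\equiv0$, so $|k_{\Omega^U}(z)|\le\Delta$. In this case Lemma 7(c) also gives $k(z)\le1/r$. The second test rejects in both cases.

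Acceptance is therefore rare for uniform $U$ as well. So, for uniform $U$, an error above $\Delta+3/r$ is rare. Lemma 7(a) transfers this conclusion to $\Omega$, and (9) gives (4). □

## C EFFICIENT ATTACKS

### C.1 Proof of Theorem 5

Using only the first $m\le r$ frequencies, we find $z$ with $L/4\le\|z\|\le L$ whose first $m$ phases are $\pi+o(1)$ modulo $2\pi$. The other frequencies are independent of $z$, and their cosines have mean $k(z)=o(1)$. Hence $-k_\Omega(z)=m/r+o(1)$ in probability, and Lemma 1 applies.

By (1), with probability tending to one, the scales of these frequencies lie in $[L^{-1/4},L^{1/4}]$ and their entries are bounded by $L$. Let $W\in\mathbb Q^{m\times p}$ approximate them entrywise within $L^{-3}$. Put $v_0=\lfloor L/12\rfloor e_1$. It suffices to find $v$ with

$$\operatorname{dist}\big(Wv-\tfrac12\mathbf 1,\ \mathbb Z^m\big)=o(1),\qquad\|v-v_0\|=o(L).\tag{12}$$

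We then take $z=2\pi v$, rounded entrywise within $L^{-3}$. Both roundings change each phase by $o(1)$.

Let $w=\sqrt{p\log_2L/24}$, which tends to infinity. In each case below, $m\ge\min\{r,c(p+\sqrt{p\log L})\}$.

**Case $w<2p+2$.** Here $p\to\infty$. Take $m=\min\{r,\lfloor p/4\rfloor\}$. By the bound quoted in Appendix A, the least singular value of $W$ is at least $L^{-1/8}$ with probability tending to one. Let $e\in[0,1)^m$ be $\frac12\mathbf 1-Wv_0$ reduced modulo one, and let $W^+$ be the pseudoinverse. Then $v=v_0+W^+e$ satisfies (12), since $\|W^+e\|\le\sqrt m\,L^{1/8}$.

**Case $w\ge2p+2$.** Take $m=\min\{r,\lfloor w\rfloor-p\}$, $N=m+p$, and $H=4^N$. Then $N\to\infty$ and $2^{6N^2}\le L^{p/4}$. Since $N\le N^2/p$, we also have $H\le L^{1/12}$.

Choose a power of two $\kappa\in[L^{-1/2},2L^{-1/2}]$. The usual lattice for simultaneous Diophantine approximation and its dual are

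$$\mathcal L=\{(Wv-u,\ \kappa v):v\in\mathbb Z^p,\ u\in\mathbb Z^m\},$$
$$\mathcal L^*=\{(a,\ (b-W^\top a)/\kappa):a\in\mathbb Z^m,\ b\in\mathbb Z^p\}.$$

Consider a nonzero dual vector of length at most $H$. Since $1/\kappa>H$, it has $a\ne0$. Every coordinate of $\sum_{j\le m}a_j\omega_j$ is then within $2\kappa H$ of an integer.

Given the scales, these coordinates are independent Gaussians of variance at least $L^{-1/4}$. Their densities modulo one are at most $2L^{1/8}$. A union bound over $a$ shows that such a dual vector exists with probability at most

$$(3H)^m\big(16HL^{-3/8}\big)^p\le2^{6N^2}L^{-3p/8}\le L^{-p/8}.$$

In dimension $N$, the covering radius of a lattice times the length of its shortest nonzero dual vector is at most $N$ (Banaszczyk, 1993). Thus, with probability tending to one, every point is within $N/H$ of $\mathcal L$.

Babai's algorithm finds, in polynomial time, a lattice point whose distance from a target is at most $2^{N/2}$ times the minimum (Babai, 1986). Apply it to $(\frac12\mathbf 1,\kappa v_0)$. The resulting distance is at most $N2^{N/2}4^{-N}=o(1)$. Since $1/\kappa\le\sqrt L$, this proves (12) and hence (6).

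On $\mathbb R^p$, use a ball with $\log_2L=C(r+p)^2$ for a large constant $C$. Then $m=r$. □

### C.2 Proof of Proposition 6

We choose the coordinates of $z$ greedily. Let $h$ be a power of two in $[p^{-1/2}/2,\,p^{-1/2}]$. Set $z_1=\lceil\log r\rceil$, and take $z_i\in\{-h,h\}$ for $i\ge2$. Then $\|z\|\le L$. Define

$$\psi_{ji}=\sum_{l\le i}\omega_{jl}z_l,\qquad F_i=-\sum_j\cos\psi_{ji},\qquad X_i=\sum_j\sin\psi_{ji}\,\sin(h\omega_{j,i+1}).$$

Compute $X_i$ to accuracy $1/p$, and give $z_{i+1}$ the sign of the result. The cosine addition formula gives

$$F_{i+1}\ge-\sum_j\cos\psi_{ji}\cos(h\omega_{j,i+1})+|X_i|-\frac2p=e^{-h^2/2}F_i+\mathbb E_i|X_i|+\xi_i-\frac2p.\tag{13}$$

Here $\mathbb E_i$ conditions on the first $i$ columns of $\Omega$. The $\xi_i$ are martingale differences with variance at most $4rh^2$.

Put $R_i=\sum_j\sin^2\psi_{ji}$. Then $\mathbb E_iX_i^2\ge h^2R_i/3$ and $\mathbb E_iX_i^4\le3h^4R_i^2$. Hölder's inequality gives $\mathbb E_i|X_i|\ge h\sqrt{R_i}/9$.

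For any fixed sequence of signs, $R_i$ is a sum of $r$ independent variables in $[0,1]$ with mean $1/2-o(1)$. Hoeffding's inequality gives $\Pr(R_i<r/4)\le e^{-r/10}$. There are at most $2^p$ partial sign sequences, and $r\ge10p$. Hence all $R_i\ge r/4$ with probability tending to one.

Unroll (13). Every damping factor lies in $[e^{-1/2},1]$, so the terms $\mathbb E_i|X_i|$ contribute at least a constant times $\sqrt{rp}$. Both $F_1$ and the weighted martingale sum are $O(\sqrt r)$ in probability. Therefore $-k_\Omega(z)=F_p/r\ge c\sqrt{p/r}$ with probability tending to one. □
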